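\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Finite-size scaling of the detectability threshold in dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemian, Zhang, Clauset, Moore and Peel predicted where drifting communities become detectable in a sparse network, in the limit of infinitely many nodes and snapshots. We determine the shape of this transition for two groups, $n$ nodes and any number $T$ of snapshots. We prove upper and lower bounds on the mean squared overlap between the true labels and a posterior sample. They match up to constants above the critical window, and up to a power of $\log n$ inside and below it. The window is displaced from the predicted threshold by order $T^{-2}$, and up to logarithms its width is $(nT)^{-1/3}+n^{-2/5}$. Thus additional snapshots sharpen the transition only until $T$ reaches $n^{1/5}$. The upper bound rests on a cavity inequality that holds at finite $n$, together with a scheme that reveals labels at a rate varying randomly in time. The lower bound counts paths in the spatiotemporal graph.
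\end{abstract}

\maketitle

A detectability threshold describes an infinite network. In a finite one the transition is rounded, and the range of parameters over which this happens, the critical window, tells us how accurate the threshold is. A dynamic network has two sizes, the number of nodes $n$ and the number of snapshots $T$. We show that they do not act only through the total amount of data $nT$.

For the static block model, the threshold predicted by Decelle et al.~\cite{decelle} was proved for two groups in Refs.~\cite{mns,massoulie}, and later in a range of cases with three or four groups~\cite{mss,openai}. Ghasemian et al.~\cite{ghasemian} considered nodes that keep their group with probability $\eta$ at each step. For average degree $c$ and community strength $\lambda$, a branching argument with $n,T\to\infty$ led them to the condition
\begin{equation}\label{eq:old}
c\lambda^2>\frac{1-\eta^2}{1+\eta^2}\enspace,
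\end{equation}
which they conjectured to be necessary for two groups. They also estimated numerically that finite-size deviations shrink with the square root of $nT$. Dall'Amico, Couillet and Tremblay~\cite{dallamico} extended the branching argument to finite $T$. Rigorous results for a fixed number of layers include Ref.~\cite{yang}, which treats dynamic models at large degree, and Ref.~\cite{gong}, which treats a sparse multilayer model. These works concern limiting thresholds. To our knowledge, the critical window of the dynamic model has not been determined before.

Here we bound the order parameter from both sides, at constant average degree, uniformly in $T$ and in the distance to the threshold. For long sequences the window has width $n^{-2/5}$. The exponent $2/5$ also governs critical epidemics on a line of villages, as Lalley showed~\cite{lalley}, which suggests a comparison with percolation. However, the information-percolation bounds~\cite{abbeboix,pw} lose a constant factor in the signal strength for sparse block models, so we work with the posterior directly.

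Our upper bound borrows the idea of pinning, in which a few labels are revealed to suppress posterior correlations~\cite{montanari,ckpz}. It uses an inequality for the response to these labels, in the spirit of Aizenman and Barsky~\cite{ab}. The new ingredients are a cavity estimate whose error is linear in this response, and a pinning rate modulated by a Gaussian field in time. Our lower bound uses self-avoiding paths~\cite{massoulie,hs}, with a convergence criterion analogous to the triangle condition for finite graphs~\cite{borgs}.

\section{A dynamic block model with two groups}

We use the model of Ref.~\cite{ghasemian}. Node $i\in\{1,\dots,n\}$ has a label $x_i(t)=\pm1$ at each time $t\in\{1,\dots,T\}$. Initial labels are independent and uniform. At each step a label is kept with probability $\eta$ and is otherwise redrawn uniformly, so the products $x_i(t)x_i(t+1)$ are independent with mean $\eta$. Given the labels, the edge indicators are independent, with
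\[
\Prob\big(A_{ij}(t)=1\mid x\big)=p\,\big(1+\lambda x_i(t)x_j(t)\big),\qquad p=c/n\enspace.
\]
We observe the graph sequence $G$, and we write $a=c\lambda^2$.

The parameters may depend on $n$ and $T$, provided that $(c,|\lambda|,\eta)$ stays in a fixed compact subset of $(0,\infty)\times(0,1)^2$. Both signs of $\lambda$ are allowed, and $T=1$ is the static model. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on this compact set. We take $n$ larger than such a constant and place no restriction on $T$.

Let $x'$ be an independent draw from the posterior given $G$, and let $Q_t=\frac1n\sum_ix_i(t)x'_i(t)$ be its overlap with the truth. Define
\begin{equation}\label{eq:M}
M_t=\E Q_t^2=\frac1{n^2}\sum_{i,j}\E\Big[\E[x_i(t)x_j(t)\mid G]^2\Big]\enspace.
\end{equation}
Then $1-M_t$ is the least mean squared error with which any method can estimate $x_i(t)x_j(t)$ for a random pair of nodes. By Cauchy--Schwarz, every labeling $\hat x$ computed from $G$ satisfies
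\begin{equation}\label{eq:ov}
\E\Big(\frac1n\sum_i\hat x_i(t)x_i(t)\Big)^2\le\sqrt{M_t}\enspace,
\end{equation}
while $\hat x=x'$ attains $M_t$. So snapshot $t$ can be labeled better than chance, up to a swap of the groups, exactly when $M_t$ stays away from zero.

Call $\{t:\min(t,T+1-t)\ge T/4\}$ the \emph{bulk} of the sequence. It contains at least $T/2$ times. Our order parameter $M$ is the average of $M_t$ over the bulk.

\section{The critical window in dynamic networks}

Let $R$ be the $T\times T$ matrix $R_{st}=\eta^{2|s-t|}$, with largest eigenvalue $\rho_T$. As $T\to\infty$ this tends to $\rho_\infty=(1+\eta^2)/(1-\eta^2)$, so Eq.~\eqref{eq:old} reads $a\rho_\infty>1$. Put
\[
\delta=a\rho_T-1,\qquad w=(nT)^{-1/3}+n^{-2/5},\qquad \mu=|\delta|+w,\qquad
\Gamma=\frac1n\Big(\frac1{\mu T}+\frac1{\sqrt\mu}\Big)\enspace,
\]
and let $\delta_+=\max(\delta,0)$.

\begin{theorem}
For all sufficiently large $n$ and all $T\ge1$,
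\begin{equation}\label{eq:main}
\delta_+^2+\Gamma\;\lesssim\;M\;\lesssim\;\delta_+^2+\Gamma\log^{13}n\enspace.
\end{equation}
\end{theorem}

We always have $\mu\lesssim1$ and $1/n\lesssim\Gamma\lesssim w^2$, and $\Gamma\asymp w^2$ when $|\delta|\le w$. Writing $\approx$ for equality up to powers of $\log n$, the theorem says that
\[
M\approx
\begin{cases}
(nT|\delta|)^{-1}+n^{-1}|\delta|^{-1/2}&\text{if }\delta\le-w,\\
(nT)^{-2/3}+n^{-4/5}&\text{if }|\delta|\le w,\\
\delta^2&\text{if }\delta\ge w.
\end{cases}
\]
For $\delta\ge w\log^7n$ no logarithm is lost, and $M\asymp\delta^2$. The window therefore has width $w$. This is polynomially larger than $(nT)^{-1/2}$, and it does not close as $T\to\infty$ at fixed $n$. When Eq.~\eqref{eq:old} holds with equality, Eq.~\eqref{eq:psi} below gives $-\delta\asymp T^{-2}$, and so $M\approx\min(T,n^{1/5})/n$.

The limiting threshold is a by-product. For any $T=T(n)$, the order parameter stays away from zero if and only if $\liminf\delta>0$.

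Both halves of the proof use standard properties of the positive definite matrix $R$~\cite{kms}, which we derive here. Let $\theta=\eta^2$. If $z=Rv$, and we set $z_0=\theta z_1$ and $z_{T+1}=\theta z_T$, then
\begin{equation}\label{eq:tri}
(1+\theta^2)z_t-\theta(z_{t-1}+z_{t+1})=(1-\theta^2)v_t\enspace.
\end{equation}
Hence the positive eigenvector and its eigenvalue are
\[
\psi_t=\cos\Big(\omega\big(t-\tfrac{T+1}2\big)\Big),\qquad \rho_T=\frac{1-\theta^2}{1+\theta^2-2\theta\cos\omega}\enspace,
\]
where $\omega\in(0,\pi/(T+1))$ solves $\psi_0=\theta\psi_1$. Since $\psi_1\le\psi_0+\omega$, this equation forces $\psi_0\lesssim\omega$, and so $\omega\asymp1/T$. It follows that
\begin{equation}\label{eq:psi}
\psi_t\asymp\frac{\min(t,T+1-t)}{T},\qquad \rho_\infty-\rho_T\asymp T^{-2}\enspace.
\end{equation}
We also have
\begin{equation}\label{eq:heat}
(R^m)_{st}\lesssim\rho_T^m\big(T^{-1}+m^{-1/2}\big)\qquad(m\ge1)\enspace.
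\end{equation}
For $m\le T^2$, bound $R$ entrywise by its analogue on $\mathbb Z$, whose Fourier symbol is at most $\rho_\infty e^{-u^2/C}$ for $|u|\le\pi$, and use $\rho_\infty^m\lesssim\rho_T^m$. For larger $m$, positive definiteness shows that the largest entry of $(R/\rho_T)^m$ lies on the diagonal and does not increase with $m$.

\section{An upper bound on Bayesian inference}

We give the observer a few labels, which can only increase $M$. We then show that the posterior obeys one step of belief propagation, up to an error controlled by the value of revealing one more node. Finally we choose the rates of revelation so that this value is small.

\subsection{Revealing a few labels}

Let $W=\lceil C_0\log n\rceil$, with $C_0$ so large that $\eta^W$ and $e^{-W/8}$ are at most $n^{-20}$. Let $I_t$ be the set of times within distance $W$ of $t$. A \emph{probe} at time $t$ picks a uniformly random node and reveals its identity and its labels on $I_t$. Set $h=W^{12}\Gamma$, so that $nh\ge W^4$. Given rates $h_1,\dots,h_T\in[h,3h]$, we make $N_t\sim\mathrm{Poi}(nh_t)$ probes at each time $t$, all independently.

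Let $\cD$ consist of $G$ and the probes, and define
\[
m_j(s)=\E[x_j(s)\mid\cD],\qquad \hat q_s=\frac1n\sum_jm_j(s)^2,\qquad q_s=\E\hat q_s,\qquad Z_s=\E\hat q_s^2\enspace.
\]
Write $\partial_t=\partial/\partial h_t$. Differentiating the Poisson weights shows that $\partial_tq_s/n\in[0,1]$ is the increase in $q_s$ caused by one extra probe at time $t$. Put
\[
d_t=\frac1n\sum_{s\in I_t}\partial_tq_s\enspace.
\]
Revealing $x_j(t)$ raises $\E m_i(t)^2$ by at least $\E[\Cov(x_i(t),x_j(t)\mid\cD)^2]$. Replace $G$ by $\cD$ in Eq.~\eqref{eq:M}, and split each correlation into a product of means and a covariance. This gives
\begin{equation}\label{eq:MZ}
M_t\le2Z_t+2d_t\enspace.
\end{equation}

\subsection{Belief propagation at one node}

\begin{lemma}\label{lem:cavity}
There is a constant $c_0>0$ such that, for every $t$ and all rates in $[h,3h]^T$,
\begin{equation}\label{eq:cavity}
q_t+c_0Z_t\le a(Rq)_t+C\Big(W^{-3}\sum_{s\in I_t}Z_s+W^7d_t+Wh\Big)\enspace.
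\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. Let $\sigma=(x_n(s))_{s\in I_t}$ be the labels of node $n$ on $I_t$. Let $A=(A_e)$ be its edge indicators there, indexed by $e=(j,s)$ with $j<n$ and $s\in I_t$. Form $\cF$ from $\cD$ by deleting $A$ and adding the labels $\sigma_{t-W}$ and $\sigma_{t+W}$, whenever those times exist. Let $m^-$ and $m^+$ be the posterior means given $(\cF,\sigma)$ and $(\cF,\sigma,A)$, respectively. By the Markov property, $\sigma$ is independent of the other nodes' labels given $\cF$. So $m_j^-$ is a function of $\cF$ for $j<n$.

\emph{Step 1: deleting the edges changes little.} With $\|v\|^2=\frac1n\sum_{s\in I_t}\sum_jv_j(s)^2$, we claim that
\begin{equation}\label{eq:close}
\E\|m^+-m\|^2+\E\|m^+-m^-\|^2\le\cE:=C(Wd_t+n^{-2})\enspace.
\end{equation}
Write $N=N_t$, and let $f(l)=\E[\|m\|^2\mid N=l]$, with $f(l)=f(0)$ for $l<0$. This function is nondecreasing and at most $2W+1$, and $d_t=\E[f(N+1)-f(N)]$. Exchangeability of the nodes gives $\E\|m^+\|^2=\E f(N+1)$.

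An observer who knows $\sigma$ can simulate $A$ using $k=\lceil CW\rceil$ probes. Indeed, $A$ can be generated by making each $(j,s)$ a candidate with probability $2p$, and accepting a candidate with probability $(1+\lambda\sigma_sx_j(s))/2$. Except with probability $n^{-3}$, at most $k/2$ nodes have candidates, and $k$ probes hit at least $k/2$ distinct nodes other than $n$. The candidate pattern is exchangeable in $j$, so we may place it on those nodes, whose labels are known. Also $N\ge k$ except with probability $n^{-3}$. Using the last $k$ probes at time $t$ in this way shows that
\[
\E\|m^-\|^2\ge\E f(N-k)-n^{-2}\enspace.
\]
By orthogonality of conditional expectations, each term on the left of Eq.~\eqref{eq:close} is thus at most $\E[f(N+1)-f(N-k)]+n^{-2}$.

Let $\nu=nh_t\ge W^4$. For $0\le j\le k$ and $l\ge\nu(1-1/k)$,
\[
\Prob(N=l+j)\le(\nu/l)^j\,\Prob(N=l)\le4\,\Prob(N=l)\enspace.
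\]
Moreover $\Prob(N\le\nu-\nu/k+k)\le e^{-W^2/C}$. Telescoping gives $\E[f(N+1)-f(N-k)]\le4(k+1)d_t+n^{-2}$, which proves Eq.~\eqref{eq:close}.

Now put $b_e=\lambda m_j^-(s)$ and $y_s=p\sum_{j<n}b_{(j,s)}^2$. Then $\tilde q_s:=\frac1n\sum_jm_j^-(s)^2$ equals $y_s/a+1/n$. The quantity $\zeta_s=\frac1n\sum_j(m_j(s)-m_j^-(s))^2$ is at most $4$ and has mean at most $2\cE$. We have $\hat q_s^2\le8\tilde q_s^2+32\zeta_s$, and the same with $\hat q_s$ and $\tilde q_s$ exchanged. Also $\E\tilde q_s\le\frac1n\sum_j\E m_j^+(s)^2\le q_s+\cE$. Hence, for $s\in I_t$,
\begin{equation}\label{eq:y}
\E y_s\le a(q_s+\cE),\qquad \E y_s^2\lesssim Z_s+\cE,\qquad Z_s\lesssim\E y_s^2+\cE\enspace.
\end{equation}

\emph{Step 2: the belief propagation law.} Let $\Prob'$ give $(\cF,\sigma)$ its true law, and then make the $A_e$ independent with means $p(1+b_e\sigma_s)$. These are also their true conditional means given $(\cF,\sigma)$. Let $g=\E'[\sigma_t\mid\cF,A]$. We claim that, for some constant $c_1>0$,
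\begin{equation}\label{eq:bp}
\E'g^2+c_1\E y_t^2\le\sum_{s\in I_t}R_{ts}\,\E y_s+CWh\enspace.
\end{equation}
This is a strict form of the subadditivity of information on trees~\cite{ekps}.

The probability that some probe reveals part of $\sigma$ is $O(Wh)$, and $y_t\le c$. So we may condition on a value of $\cF$ for which no probe does. Reveal the $A_e$ one at a time, starting with those at time $t$, and let $g_s$ be the current posterior mean of $\sigma_s$ under $\Prob'$. Each $g_s$ is a martingale whose initial value is $O(\eta^{W-|s-t|})$.

At every stage the posterior is an Ising chain in external fields, with coupling $J$ given by $\tanh J=\eta$. Fields cannot increase the influence of one spin on the next~\cite{bkmp}, since $\tanh(u+J)-\tanh(u-J)\le2\eta$ for all $u$. Multiplying along the chain gives $|\Cov(\sigma_t,\sigma_s)|\le\eta^{|t-s|}(1-g_s^2)$. Revealing $A_e$, with $e=(j,s)$, raises $g_t^2$ in conditional expectation by
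\begin{equation}\label{eq:inc}
\frac{\Cov(\sigma_t,A_e)^2}{\mathrm{Var}(A_e)}
=\frac{pb_e^2\,\Cov(\sigma_t,\sigma_s)^2}{(1+b_eg_s)\big(1-p(1+b_eg_s)\big)}
\le\Big(1+\frac Cn\Big)pb_e^2R_{ts}\big[1-b_eg_s-(1-|\lambda|)g_s^2\big]\enspace.
\end{equation}
Here we used $(1-g_s^2)^2/(1+b_eg_s)\le(1-g_s^2)(1-b_eg_s)$.

Take expectations and sum over $e$. The first term in the bracket gives $\sum_sR_{ts}y_s+O(1/n)$. The second gives $O(\eta^W)$, by the martingale property. We keep the third only for $s=t$. For those edges $\Cov(\sigma_t,\sigma_t)=1-g_t^2$, so the expected increment is at least $\frac12pb_e^2(1-\E'g_t^2)^2$. Once edges of total weight $\sum pb_e^2=y$ have been revealed, we therefore have $\E'g_t^2\ge\min(1/2,y/8)\gtrsim y$. Each weight is at most $p$, so the third term contributes at most $-c_1y_t^2+O(1/n)$. This proves Eq.~\eqref{eq:bp}.

\emph{Step 3: comparing the two laws.} Under $\Prob$, the mean of $A_e$ given $(\cF,\sigma)$ and the earlier indicators is $p(1+\lambda\sigma_s\tilde m)$. Here $\tilde m$ is the posterior mean of $x_j(s)$ at a stage between $m^-$ and $m^+$. The relative entropy between this Bernoulli law and its counterpart under $\Prob'$ is at most $Cp(\tilde m-m_j^-(s))^2$. The chain rule and Eq.~\eqref{eq:close} give
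\[
\mathrm{KL}(\Prob\,\|\,\Prob')\lesssim\cE\enspace.
\]
Let $\hat\sigma=\E[\sigma_t\mid\cF,A]$ and $F=2\sigma_tg-g^2$. The chain rule and Pinsker's inequality give $\E(\hat\sigma-g)^2\lesssim\cE$. Since $(\cF,A)$ contains $\cD$,
\begin{equation}\label{eq:F}
q_t\le\E\hat\sigma^2=\E F+\E(\hat\sigma-g)^2\le\E F+C\cE,\qquad\text{while}\qquad\E'F=\E'g^2\enspace.
\end{equation}

To compare $\E F$ with $\E'F$, fix $(\cF,\sigma)$, regard $A$ as a set of edges, and define $H$ by
\[
F(A)=F(\emptyset)+\sum_{e\in A}\big[F(\{e\})-F(\emptyset)\big]+H(A)\enspace.
\]
The part $F-H$ is affine in the indicators, so it has the same mean under both laws. Adding $e=(j,s)$ to $A$ shifts the field at $s$ by a fixed amount $O(|b_e|)$. The first two derivatives of $g$ in the fields are cumulants of $\pm1$ variables, so the second derivatives of $F$ are bounded. Adding the edges one at a time gives
\[
|H|\lesssim\sum_{e\ne e'}A_eA_{e'}|b_eb_{e'}|,\qquad\text{hence}\qquad
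H^2\lesssim|A|^2\sum_{e\ne e'}A_eA_{e'}b_e^2b_{e'}^2\enspace.
\]
Under either law, given $\cF$, the indicators are dominated by independent Bernoulli$(2p)$ variables. Therefore
\[
\E H^2+\E'H^2\lesssim W^2\,\E\Big(\sum_{s\in I_t}y_s\Big)^2\lesssim W^3\sum_{s\in I_t}\E y_s^2\enspace.
\]
Cauchy--Schwarz and the bound $\int(\sqrt{d\Prob}-\sqrt{d\Prob'})^2\le\mathrm{KL}(\Prob\,\|\,\Prob')$ now yield
\[
|\E F-\E'F|=|\E H-\E'H|\lesssim\Big(W^3\cE\sum_{s\in I_t}\E y_s^2\Big)^{1/2}\le W^{-3}\sum_{s\in I_t}\E y_s^2+W^6\cE\enspace.
\]
Combining this with Eqs.~\eqref{eq:y}, \eqref{eq:bp} and~\eqref{eq:F} proves the lemma.
\end{proof}

\subsection{Random pinning rates}

It remains to bound $d_t$. Lemma~\ref{lem:cavity} will force $q_t$ to vary slowly in time, so the response to a probe must be spread over many snapshots. The next two lemmas make this precise.

If $T\le n$, let $\psi$ be the eigenvector above and let $\rho=\rho_T$. If $T>n$, let $\psi\equiv1$ and $\rho=\rho_\infty$ for the rest of this section. In both cases
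\begin{equation}\label{eq:weights}
R\psi\le\rho\psi,\qquad a\rho=1+\delta+O(n^{-2}),\qquad\sum_t\psi_t\asymp T,\qquad\psi_t\lesssim W\psi_s\ \text{ for }s\in I_t\enspace.
\end{equation}
Products of vectors are taken entrywise. Let $\Delta$ be the second difference on $\{1,\dots,T\}$ with reflecting ends, that is, with $v_0=v_1$ and $v_{T+1}=v_T$.

\begin{lemma}\label{lem:pin}
For each integer $1\le L\le\min(T,n)$ there is a distribution of rates on $[h,3h]^T$, with expectation $\E_*$, such that
\[
\E_*\sum_t\psi_td_t\lesssim\frac{W^3}{nh}\,\E_*\Big[L\|\Delta(\psi q)\|_1+L^{-1}\|\psi q\|_1\Big]+Tn^{-2}\enspace.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a centered Gaussian vector with inverse covariance $\Pi=W(-L\Delta+L^{-1})$, and set $h_t=h\min\{3,\max\{1,2+\xi_t\}\}$. Averaging over an interval of $L$ times containing $t$ shows that every vector $u$ satisfies
\[
u_t^2\le\frac2L\sum_su_s^2+2L\sum_s(u_{s+1}-u_s)^2=\frac2W\,u\cdot\Pi u\enspace.
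\]
Hence $\mathrm{Var}(\xi_t)\le2/W$. The event $|\xi_t|\ge1$ thus has probability $O(n^{-20})$, and it contributes $O(n^{-20})$ to $\E_*|\xi_t|$.

Extend $v=\psi q$ to $\mathbb Z$ by repeated reflection, and put $V_t=\sum_{|s-t|\le W}v_s$. The map $v\mapsto V$ commutes with $\Delta$ and has $\ell^1$ operator norm at most $2W+1$. Since every $\partial_tq_s$ lies in $[0,n]$, Eq.~\eqref{eq:weights} gives $n\psi_td_t/W\lesssim\partial_tV_t\lesssim nW$. By Gaussian integration by parts,
\[
h\sum_t\E_*\big[\mathbf 1_{|\xi_t|<1}\,\partial_tV_t\big]=\E_*[\xi\cdot\Pi V]\le\E_*\|\Pi V\|_1+Tn^{-10}\enspace,
\]
where we used $\|\Pi V\|_\infty\lesssim W^2L$. Finally, $\|\Pi V\|_1\lesssim W^2(L\|\Delta v\|_1+L^{-1}\|v\|_1)$. Removing the indicators changes the sum by at most $Tn^{-10}$.
\end{proof}

\begin{lemma}\label{lem:reg}
For any $q\in[0,1]^T$, the residual $r=q-Rq/\rho$ satisfies
\[
\|\Delta(\psi q)\|_1\lesssim W\|\psi r\|_1+T^{-2}\|\psi q\|_1+T/n\enspace.
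\]
\end{lemma}

\begin{proof}
Put $X=\|\psi r\|_1$ and $z=Rq/\rho=q-r$. Since $\|\Delta(\psi r)\|_1\le4X$, it suffices to bound $\|\Delta(\psi z)\|_1$. By Eq.~\eqref{eq:tri},
\[
z_{t-1}+z_{t+1}-2z_t\cos\omega=-\beta r_t,\qquad\beta=\frac{1-\theta^2}{\theta\rho}\enspace,
\]
where we take $\omega=0$ if $T>n$. In that case $\|\Delta z\|_1\lesssim X+1$, and we are done.

Suppose $T\le n$. The Wronskian $K_t=\psi_tz_{t+1}-\psi_{t+1}z_t$ vanishes at $t=0$ and $t=T$, and $K_t-K_{t-1}=-\beta\psi_tr_t$. So its supremum norm and its total variation are $O(X)$. Next,
\[
\psi_{t+1}z_{t+1}-\psi_tz_t=K_t+(\psi_{t+1}-\psi_t)(z_t+z_{t+1})\enspace,
\]
and the increments of $\psi$ are monotone and $O(1/T)$. Consequently
\begin{equation}\label{eq:tv}
\|\Delta(\psi z)\|_1\lesssim X+\frac1T\Big(\|z\|_\infty+\sum_{t=1}^{T-1}|z_{t+1}-z_t|\Big)\enspace.
\end{equation}

Let $u=z/\psi\ge0$, and let $u_*$ be its value at time $\lceil T/2\rceil$. Since $u_{t+1}-u_t=K_t/(\psi_t\psi_{t+1})$, Eq.~\eqref{eq:psi} gives $|u_t-u_*|\lesssim XT/\psi_t$. Multiply by $\psi_t^2$ and sum, using $\sum\psi_tz_t=\sum\psi_tq_t$. We obtain $u_*\lesssim\|\psi q\|_1/T+XT$, and the same bound for $\|z\|_\infty$. Also
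\[
|z_{t+1}-z_t|=\big|K_t/\psi_t+(\psi_{t+1}-\psi_t)u_t\big|\lesssim X/\psi_t+u_*/T\enspace.
\]
As $\sum_t1/\psi_t\lesssim T\log(2T)\lesssim TW$, substitution in Eq.~\eqref{eq:tv} finishes the proof.
\end{proof}

\subsection{Closing the inequalities}

Take $L=\min(T,\lceil\mu^{-1/2}\rceil)$, so that $\Gamma\asymp1/(n\mu L)$ and $L^2\lesssim1/\mu$. Draw the rates as in Lemma~\ref{lem:pin}. Write $\av v=\E_*\sum_t\psi_tv_t/\sum_t\psi_t$, and set
\[
S=\delta_+^2+W^7\av d+Wh\enspace.
\]
Average Eq.~\eqref{eq:cavity}. By Eq.~\eqref{eq:weights}, the sum over $I_t$ contributes $O(\av Z/W)$, which the left side absorbs. So
\[
\tfrac12c_0\av Z\le\delta\av q+C\big(W^7\av d+Wh\big)\enspace.
\]
Since $\av q^2\le\av Z$, for either sign of $\delta$ this gives $\av Z\lesssim S$ and $|\delta|\av q\lesssim S$. If $|\delta|\le w$, then $w^2\lesssim\Gamma\le S$, and hence $w\av q\le w^2+\av Z\lesssim S$. In all cases, then, $\mu\av q\lesssim S$.

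Lemma~\ref{lem:cavity} also bounds the positive part of $r_t$ by $(a\rho-1)_+(Rq)_t/\rho$ plus the error term in Eq.~\eqref{eq:cavity}. This gives $\av{r_+}\lesssim S$. Since $R\psi\le\rho\psi$, we have $\av r\ge0$, and therefore $\av{|r|}\le2\av{r_+}\lesssim S$. Lemmas~\ref{lem:pin} and~\ref{lem:reg}, with $L\le T$ and $S\ge1/n$, now give
\[
\av d\lesssim\frac{W^4}{nh}\Big(LS+\frac{\av q}{L}\Big)+n^{-2}\lesssim\frac{W^4\Gamma}{h}\,S+n^{-2}\lesssim W^{-8}S\enspace.
\]
For large $n$ it follows that $W^7\av d\le S/2$, so $S\le2(\delta_+^2+W^{13}\Gamma)$. By Eq.~\eqref{eq:MZ},
\begin{equation}\label{eq:upper}
\frac1T\sum_t\psi_tM_t\lesssim\delta_+^2+\Gamma\log^{13}n\enspace.
\end{equation}
Since $\psi_t\gtrsim1$ in the bulk, this is the upper bound in Eq.~\eqref{eq:main}.

When $\delta_+\to0$, Eqs.~\eqref{eq:upper} and~\eqref{eq:psi} also force the average of $M_t$ over all times to zero. With Eq.~\eqref{eq:ov}, this gives the impossibility statement conjectured in Ref.~\cite{ghasemian}, including the case of equality.

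\section{A lower bound from spatiotemporal paths}

We now construct a function of $G$ that is correlated with $x_1(s)x_2(s')$. It uses a window of $L$ consecutive snapshots and paths of length between $\Lambda$ and $2\Lambda$. The integers $L\le T$ and $1\le\Lambda\le\sqrt n/4$ will be chosen at the end. In this section $R$ is the $L\times L$ matrix, $\phi$ is its positive unit eigenvector, $B$ is the bulk of the window, and $\kappa=a\rho_L$.

\subsection{Moments of path weights}

A path $\gamma$ of length $\ell$ consists of distinct nodes $1=i_0,i_1,\dots,i_\ell=2$ and times $s_1,\dots,s_\ell$ in the window. We view it as a path through \emph{sites} $(i,t)$, running from $(1,s_1)$ to $(2,s_\ell)$. It crosses a spatial edge from $i_{j-1}$ to $i_j$ at time $s_j$, then follows temporal edges along $i_j$ to time $s_{j+1}$. Give spatial edges weight $a/n$ and temporal edges weight $\eta^2$, and let $\Omega$ denote the product of the weights in a set of edges. If $\gamma$ has $\tau(\gamma)$ temporal edges, define
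\[
Y_\gamma=\eta^{\tau(\gamma)}\prod_{j=1}^\ell\lambda\big(A_{i_{j-1}i_j}(s_j)-p\big)\enspace.
\]

\begin{lemma}\label{lem:mom}
If $\gamma$ and $\gamma'$ both run from $(1,s)$ to $(2,s')$, then
\[
\E[Y_\gamma\,x_1(s)x_2(s')]=\Omega(\gamma),\qquad\E[Y_\gamma Y_{\gamma'}]\le\Omega(\gamma\cup\gamma')\enspace.
\]
\end{lemma}

\begin{proof}
Let $\chi_e$ be the product of the labels at the ends of $e$. For a spatial edge,
\[
\E[\lambda(A_e-p)\mid x]=\frac an\chi_e,\qquad\E[\lambda^2(A_e-p)^2\mid x]=\frac an\big[1-p+\lambda(1-2p)\chi_e\big]\enspace.
\]
The product of $\chi_e$ over all edges of $\gamma$ is $x_1(s)x_2(s')$, and the temporal $\chi_e$ are independent with mean $\eta$. This proves the first identity.

Likewise, the product of $\chi_e$ over the spatial edges of $\gamma\triangle\gamma'$ equals the product over its temporal edges. Expand the factors belonging to shared spatial edges. Any nonempty set of these edges meets some node exactly once, because $\gamma$ repeats no node. Flipping that node's whole trajectory shows that the corresponding term has mean zero. What remains is $\Omega(\gamma\cup\gamma')$ times a power of $1-p$, since $\tau(\gamma)+\tau(\gamma')+\tau(\gamma\triangle\gamma')=2\tau(\gamma\cup\gamma')$.
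\end{proof}

\subsection{Intersections of two paths}

Let $U=\sum_{j=0}^{2\Lambda}\kappa^{-j}$, and let $n_j$ be the number of sites of $\gamma$ on node $i_j$. Call $\gamma$ \emph{good} if $\Lambda<\ell\le2\Lambda$, both $s_1$ and $s_\ell$ lie in $B$, and
\begin{equation}\label{eq:good}
\sum_jn_j^2\le C_1\Lambda,\qquad\sum_j\big(\kappa^{-j}+\kappa^{-(\ell-j)}\big)n_j\le C_1U\enspace.
\end{equation}
Let $\nu_{ss'}$ be the sum of $\kappa^{-\ell}\Omega(\gamma)$ over good paths from $(1,s)$ to $(2,s')$. For a large enough constant $C_1$,
\begin{equation}\label{eq:first}
\sum_{s,s'\in B}\phi_s\phi_{s'}\nu_{ss'}\gtrsim\Lambda/n\enspace.
\end{equation}
To see this, weight every path of length $\ell$ by $\phi_{s_1}\phi_{s_\ell}\kappa^{-\ell}\Omega(\gamma)$. The total weight is $(n\rho_L)^{-1}\prod_{j=2}^\ell(1-j/n)\asymp1/n$. After normalization the times form a stationary Markov chain, in which consecutive times have law $\phi_sR_{ss'}\phi_{s'}/\rho_L$. Its steps have exponential tails, so each $n_j^2$ has bounded mean. By positive definiteness and Eq.~\eqref{eq:psi}, both end times lie in $B$ with probability at least $(\sum_{s\in B}\phi_s^2)^2\gtrsim1$. For large $C_1$, Markov's inequality shows that Eq.~\eqref{eq:good} fails with at most half this probability. Summing over $\ell$ gives Eq.~\eqref{eq:first}.

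Now fix a good $\gamma$. We bound the sum of $\kappa^{-\ell'}\Omega(\gamma'\setminus\gamma)$ over all paths $\gamma'$ with the same end sites and length $\ell'\le2\Lambda$. A path $\gamma'\ne\gamma$ has some number $k\ge1$ of \emph{excursions}, which are maximal stretches of edges outside $\gamma$. They alternate with $k+1$ \emph{runs} along $\gamma$, of which the first and last may be single sites.

Every excursion contains a spatial edge, because $\gamma$ visits each of its nodes in a single interval of time. Consider excursions with $m$ spatial edges between two given sites, at times $t$ and $t'$. Including their share of $\kappa^{-\ell'}$, their total weight is at most $\kappa^{-m}n^{m-1}(a/n)^m(R^{m+1})_{tt'}$. By Eq.~\eqref{eq:heat}, the sum over $1\le m\le2\Lambda$ is $O(\alpha)$, where
\[
\alpha=\frac1n\Big(\frac\Lambda L+\sqrt\Lambda\Big)\enspace.
\]

A run is determined by its first and last sites. If these lie on $i_j$ and $i_{j'}$, its share of $\kappa^{-\ell'}$ is $\kappa^{-|j-j'|}$. By Eq.~\eqref{eq:good}, the choices for the first run have total weight at most $C_1U$, and so do those for the last. Each other run contributes at most
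\[
\sum_{j,j'}n_jn_{j'}\kappa^{-|j-j'|}\le2U\sum_jn_j^2\le2C_1\Lambda U\enspace.
\]
The whole sum is therefore at most $\kappa^{-\ell}+CU^2\alpha\sum_{k\ge1}(C\Lambda U\alpha)^{k-1}$. Provided that $\Lambda U\alpha$ is below a small constant, it is $O(\Theta)$, where
\[
\Theta=\max_{\Lambda<\ell\le2\Lambda}\kappa^{-\ell}+U^2\alpha\enspace.
\]

Let $Y$ be the sum of $\kappa^{-\ell}Y_\gamma$ over good paths from $(1,s)$ to $(2,s')$. Lemma~\ref{lem:mom} gives $\E[Yx_1(s)x_2(s')]=\nu_{ss'}$ and $\E Y^2\lesssim\Theta\nu_{ss'}$. Since $Y$ is a function of $G$, Cauchy--Schwarz yields
\[
\frac{\nu_{ss'}}\Theta\lesssim\E\Big[\E[x_1(s)x_2(s')\mid G]^2\Big]\le2\,\E[Q_sQ_{s'}]\le2\sqrt{M_sM_{s'}}\enspace.
\]
Multiply by $\phi_s\phi_{s'}$ and sum. By Eq.~\eqref{eq:first} and $\sum\phi_s^2=1$,
\begin{equation}\label{eq:lower}
\frac1L\sum_{s\in B}M_s\gtrsim\frac{\Lambda}{nL\Theta}\enspace.
\end{equation}

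\subsection{Choice of scales}

Let $L=\lceil C_2\mu^{-1/2}\rceil$ if this is at most $T/2$, and let $L=T$ otherwise. By Eq.~\eqref{eq:psi}, we can fix $C_2$ so that $|\kappa-1-\delta|\le\mu/4$. If $L\le T/2$, disjoint windows inside the bulk of the sequence cover at least half of it. So in both cases the right side of Eq.~\eqref{eq:lower} is, up to a constant, a lower bound on $M$. Put $D=n\mu^3L$. Then $L^2\lesssim1/\mu$, and
\[
\Gamma\asymp\frac1{n\mu L}=\frac{\mu^2}D\enspace.
\]
Since $\Gamma\lesssim w^2\le\mu^2$, we have $D\gtrsim1$.

First take $\Lambda=\lceil\varepsilon/\mu\rceil$, where $\varepsilon\le1$ is a small constant. Then $\Lambda\le n^{2/5}+1\le\sqrt n/4$. As $|\log\kappa|\lesssim\mu$, we have $\kappa^{-\ell}\lesssim1$ for $\ell\le2\Lambda$, so $U\lesssim\Lambda$. Also $\alpha\lesssim\Gamma$. Both $\Lambda U\alpha$ and $U^2\alpha$ are thus $O(\Lambda^2\Gamma)=O(\varepsilon^2+\Gamma)$, which is as small as required. Hence $\Theta\lesssim1$, and Eq.~\eqref{eq:lower} gives $M\gtrsim\Gamma$ for every $\delta$.

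It remains to show that $M\gtrsim\delta^2$ when $\delta>0$. If $\delta\le w$, or if $D$ is at most a constant, then $\delta^2\lesssim\Gamma$ and we are done. So assume that $\delta>w$ and that $D$ is large. Then $\kappa\ge1+\mu/4$ and $U\lesssim1/\mu$. Take $\Lambda=\l
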